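# Asynchronous Traces and Matrix Functions at the Synchronous Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized estimators of $\mathrm{Tr}\,f(A)$ evaluate each sample through $d$ dependent matrix-vector products with $A$, where $d$ is the degree of a polynomial approximating $f$. This paper studies the asynchronous setting in which each entry of each product is returned only with probability $p$. Repeating every product until few entries are missing costs $O(d\log(d/\epsilon)/p)$ products for accuracy $\epsilon$. We remove the logarithm in two general cases. First, if $f$ has a bounded number of singularities, as do the logarithm, the exponential, fractional powers and the entropy, then $f(A)x$ can be computed with $O(d/p)$ products plus an additive polylogarithmic term. Second, for every bounded polynomial, quadratic forms and normalized traces can be estimated to any fixed accuracy with $O(d/p)$ products. More precisely, the factor multiplying $d/p$ is $\sqrt{\log 2K}$ for $K$ singularities and $\sqrt{\log(1/\epsilon)}$ for quadratic forms. Lower bounds against all adaptive algorithms show that neither factor can be improved in general.

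## 1 Introduction

Log-determinants, Schatten norms, Estrada indices, von Neumann entropies and eigenvalue counts all have the form $\mathrm{Tr}\,f(A)$ for a symmetric matrix $A\in\mathbb R^{N\times N}$. The standard method averages $x^\top f(A)x$ over random vectors $x$ [2]. Each sample is evaluated by replacing $f$ with a polynomial of degree $d$, at the cost of $d$ products with $A$ [3, 4].

On a distributed system, every product waits for its slowest worker. Kalantzis, Ubaru, Wu, Kollias and Horesh [1] proposed to discard late entries. They proved that if each entry of $f(A)x$ is observed with probability $p$, the sample bound of Hutchinson's estimator grows only by the factor $1/p$. They left open how to form these asynchronous quadratic forms efficiently.

The difficulty is that the workers hold rows of $A$, and not of $f(A)$. An entry lost in one of the $d$ products corrupts all later ones. Rescaling the observed entries by $1/p$ removes the bias, but can inflate the second moment by $p^{-d}$. Repeating each product $O(\log(d/\epsilon)/p)$ times is accurate, but the slowdown then grows with both the degree and the precision. We ask when the factor $1/p$ is the entire cost of asynchrony.

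**Contributions.** All our algorithms use the rows of $A$ as they are, with no redundant storage.

- If $f$ has $K$ singularities, we compute $f(A)x$ with $O(d\sqrt{\log 2K}/p)$ products, plus a term polylogarithmic in $d/\epsilon$ (Theorem 2). All the applications named above have $K\le 2$.
- For an arbitrary bounded polynomial $q$, we estimate $x^\top q(A)x$, and hence $\mathrm{Tr}\,q(A)/N$, with $O(d\sqrt{\log(1/\epsilon)}/p)$ products, plus a term polylogarithmic in $1/\epsilon$ (Theorem 3 and Corollary 2). The slowdown is independent of the degree.
- We prove that the factor $\sqrt{\log K}/p$ is necessary, even when $K$ is fixed and $d\to\infty$ (Theorem 4). We also prove that the bound for quadratic forms is optimal when $\epsilon$ is a sufficiently small inverse power of $d$ (Theorem 5).

**Notation.** The matrix $A$ is symmetric with $\|A\|\le1$, and $x$ is a unit vector. The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$. We write $[F]_t$ for the coefficient of $z^t$ in a power series $F$, and $\langle F\rangle$ for the mean of a $2\pi$-periodic function. The error of a random estimate is its root mean square error unless stated otherwise. The letters $c,C$ denote positive absolute constants.

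## 2 Related work

**Partially observed products.** The model of [1] has been applied to Richardson and Chebyshev iterations, with convergence in expectation [5], to $\mathrm{Tr}(A^3)$ [6], and to the power iteration [7]. The closest result to ours concerns positive definite linear systems, where accelerated coordinate descent with arbitrary sampling [8] already has slowdown $O(1/p)$. Other functions can be reduced to shifted systems [9], but solving those systems separately adds a factor that grows with the precision.

**Coding.** Coded computing usually stores redundant combinations of the rows [10]. Coding the input vectors of independent problems appears in [11]. For general multiparty protocols, constant overhead is impossible [12], and a square-root-logarithmic overhead occurs in noisy broadcast networks [13].

Our algorithm borrows three ideas: anytime erasure codes [14], dilution of a dependent process to an independent one [15], and causal compensation of erasures in oversampled signals [16]. Here the compensation acts inside a feedback loop containing an unknown matrix, which has to be stabilized without slowing it down.

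**Lower bounds.** Adaptive lower bounds for complete products appear in [17, 18], among others. We use Gaussian conditioning as in that literature, together with the classical lurking isometry and dilation constructions of operator theory.

## 3 Matrix polynomials with asynchronous products

**Definition 1.** *An asynchronous product with a vector $v$ returns the entries $[Av]_i$, $i\in\mathcal T$. The set $\mathcal T$ contains each index independently with probability $p$, independently of the past. An algorithm sees $\mathcal T$, may be randomized and adaptive, and works in exact arithmetic. Its cost is the number of products.*

This is the sampling scheme of [1, Corollary 3]. Our first step turns losses into independent delays.

**Lemma 1.** *Let $w\ge1$ and $0<\gamma\le1/2$. The following oracle can be simulated with $O((w+\log(1/\gamma))/p)$ products per round. In each round the user submits $w$ vectors. Each row then reports with probability $1-\gamma$, independently over rows and rounds. A report from row $i$ reveals $[Au]_i$ for every vector $u$ submitted so far.*

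An entry that arrives late cannot simply be put back, because the recurrence has moved on. Its effect can, however, be restored on a small part of the spectrum.

**Definition 2.** *Let $J\subseteq[0,\pi]$ be a nonempty union of at most $K$ intervals, of total length $|J|$, and let $0<\delta\le1/4$. A polynomial $q$ is $(J,\delta)$-localized if $|q|\le1$ on $[-1,1]$ and $|q(\cos\alpha)|\le\delta$ for $\alpha\in[0,\pi]\setminus J$. We set*
$$L=\log(1/\delta),\qquad h=\log(2K)+|J|L .$$

The Chebyshev recurrence computes the Taylor coefficients of
$$(I-2zA+z^2I)^{-1}x=\sum_k z^kU_k(A)x .$$
This resolvent may be singular anywhere on the unit circle, so errors never decay. We replace $z$ by a function $g(z)$ that damps the frequencies outside $J$.

**Lemma 2.** *Given $J,\delta,d$, there are an integer $n\ge d$ with $n=\Theta(d+KL^3)$, an even trigonometric polynomial $\ell$ with $\delta\le\ell\le1$, and an entire function $g$ with real coefficients, such that*
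$$g(0)=0,\qquad |g(e^{i\theta})|=e^{-\ell(\theta)},\qquad \langle\log(1/\ell)\rangle\le Ch .$$
*Moreover, for every $(J,\delta)$-localized $q=\sum_kc_kU_k$ of degree at most $d$, there is a function $a(\theta)=\sum_{t\in\mathbb Z}a_te^{-it\theta}$, with real $a_t$, such that*
$$|a|\,\ell\le C\delta,\qquad \Big(\sum_{t>n}a_t^2\Big)^{1/2}\le Cn\delta,\qquad \Big|\sum_{t=0}^na_t[g^k]_t-c_k\Big|\le Cn\delta\quad(0\le k\le n).\tag{1}$$

Let $\Omega$ be the outer function with $|\Omega|=\ell^3$ on the circle, so that $\log|\Omega|$ is the harmonic extension of $3\log\ell$ and $\Omega(0)>0$. Let $G_b$ be the Taylor polynomial of $1/\Omega$ of degree $b-1$. Fix
$$w=\lceil C\sqrt h\rceil,\qquad \mu=e^{-w},\qquad \gamma=(\mu/2)^2,$$
and define the filters
$$\phi=\frac{2g}{1+g^2},\qquad \phi_b=\begin{cases}\phi,&0\le b\le w,\\ \phi\,(1-\Omega G_b),&b>w.\end{cases}$$
For $b>w$ the series $\phi_b$ is divisible by $z^{b+1}$. It can therefore be applied to data that are $b$ rounds late, while differing from $\phi$ only by a multiple of $\Omega$.

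**Definition 3.** *The compensated recurrence keeps vectors $u_{t,j}$ for $0\le t\le n$ and $0\le j\le w$. Initially $u_{t,0}=[1/(1+g^2)]_t\,x$, and the others are zero.*

1. *In round $2t+j$, submit $u_{t,j}$ to the oracle of Lemma 1.*
2. *Let $y_{t,b}$ be the sum, over $j$, of the parts of $Au_{t,j}$ first revealed in round $2t+b$.*
3. *After that round, add $[\phi_b]_k\,y_{t,b}$ to $u_{t+k,\max(b+1-2k,\,0)}$ for every $1\le k\le n-t$.*

*The result is the list of vectors $v_t=\sum_ju_{t,j}$, $0\le t\le n$.*

A vector changed in step 3 has second index at most $w$ and is submitted after round $2t+b$. The procedure is therefore well defined.

## 4 Analysis of the compensated recurrence

**Theorem 1.** *The compensated recurrence uses*
$$O\Big(\frac{d+KL^3}{p}\sqrt{\log(2K)+|J|L}\Big)$$
*products. For every $(J,\delta)$-localized $q$ of degree at most $d$, the vector $\sum_{t=0}^na_tv_t$ approximates $q(A)x$ with error at most $Cn^3\delta$.*

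The products do not depend on $q$, so one run serves all such polynomials. If $|J|\le1/L$, the precision disappears from the square root. This is useful because a function needs high degree only near its singularities.

**Definition 4.** *A function $f:[-1,1]\to[-1,1]$ has $K$ singularities if there is a nonempty set $E\subset[-1,1]$ of at most $K$ points with the following property. For each $\lambda\in[-1,1]\setminus E$, the function extends analytically, with modulus at most $1$, to the disc with center $\lambda$ and radius $\mathrm{dist}(\lambda,E)/2$.*

Up to constant factors, the following functions have one singularity, uniformly in $0<\sigma\le1$, $t>0$ and $\lambda_0\in[-1,1]$, and for fixed $s>0$:
$$\frac{\log(1+\sigma+\lambda)}{\log(2/\sigma)},\quad (1+\lambda)^s,\quad (1+\lambda)\log(1+\lambda),\quad e^{-t(1+\lambda)},\quad \mathrm{sign}(\lambda-\lambda_0),\quad \frac1{1+e^{t(\lambda-\lambda_0)}} .$$

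**Theorem 2.** *Let $f$ have $K$ singularities and let $0<\epsilon\le1/2$. Suppose we are given a polynomial $q$ of degree at most $d$, with $|q|\le2$ on $[-1,1]$ and $\|f(A)x-q(A)x\|\le\epsilon$. Then $f(A)x$ can be computed with error at most $2\epsilon$ using*
$$O\Big(\frac{d\sqrt{\log 2K}+K^2\log^5(2dK/\epsilon)}{p}\Big)$$
*products.*

For quadratic forms, no assumption on singularities is needed. A random sample of narrow spectral windows suffices, and Theorem 1 resolves all of them in one run.

**Theorem 3.** *Let $q$ have degree at most $d$ with $|q|\le1$ on $[-1,1]$, and let $0<\epsilon\le1/2$. Then $x^\top q(A)x$ can be estimated with error at most $\epsilon$ using*
$$O\Big(\frac{d+\log^3(1/\epsilon)}{p}\sqrt{\log(1/\epsilon)}\Big)$$
*products.*

### 4.1 Complexity of trace estimation

**Corollary 1.** *Let $G$ be symmetric with spectrum in $[1/\kappa,1]$, where $\kappa\ge2$. Each sample of Hutchinson's estimator of $\log\det G$ can be evaluated with error $\epsilon N$ using*
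$$O\big((\sqrt\kappa\log(\kappa/\epsilon)+\log^5(\kappa/\epsilon))/p\big)$$
*asynchronous products with $G$.*

*Proof.* Map the spectrum affinely to $[-1,1]$. Apply Theorem 2 to the normalized logarithm and its Chebyshev truncation of degree $O(\sqrt\kappa\log(\kappa/\epsilon))$. □

**Corollary 2.** *If $N\ge\epsilon^{-2}$, then $\mathrm{Tr}\,q(A)/N$ can be estimated with error $3\epsilon$ under the assumptions, and at the cost, of Theorem 3.*

*Proof.* For a normalized Rademacher vector $x$, the form $x^\top q(A)x$ has mean $\mathrm{Tr}\,q(A)/N$ and variance at most $2/N$. □

For smaller $N$, one averages $\lceil1/(N\epsilon^2)\rceil$ samples, as in the synchronous case.

## 5 Lower bounds

In this section $p\le1/2$. An algorithm has a fixed budget of products. It must succeed with probability at least $2/3$ for every $N$, $A$ and $x$.

**Theorem 4.** *Let $K$ exceed an absolute constant, and let $r<1$ be sufficiently close to $1$, depending on $K$. Put*
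$$f(\lambda)=\frac{(1-r)^2}{1-2rT_K(\lambda)+r^2},\qquad \epsilon=(1-r)^4,\qquad d=K\Big\lceil\frac{\log(2/\epsilon)}{1-r}\Big\rceil .$$
*Then $f$ has $K$ singularities and is uniformly within $\epsilon$ of a polynomial of degree $d$. Computing $f(A)x$ to within $4\epsilon$ requires at least $c\,d\sqrt{\log K}/p$ products.*

As $r\to1$, the additive term in Theorem 2 becomes negligible. The worst-case slowdown for $K$ singularities is therefore $\Theta(\sqrt{\log K}/p)$.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for $d\ge\max(C_0,1/p)$ and $\epsilon=d^{-C_0}$, estimating $x^\top T_d(A)x$ to within $\epsilon$ requires at least $c\,d\sqrt{\log(1/\epsilon)}/p$ products.*

## 6 Conclusion

The factor $1/p$ found in [1] persists when every product inside the matrix function is asynchronous. This holds for the standard spectral sums, up to an additive polylogarithmic term, and for all bounded polynomials at fixed additive accuracy. For functions with finitely many singularities, the worst-case slowdown is governed by their number.

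Some questions remain. We have not shown that Theorem 3 is optimal when $d$ is superpolynomial in $1/\epsilon$. Lemma 1 uses independence between rows. Finally, our results count products in exact arithmetic. The controller stores all submitted vectors, and we have not studied floating-point behavior or run experiments.

---

# Supplementary material

## A Theoretical analysis: upper bounds

### A.1 Proof of Lemma 1

In each round, make $R$ products with fresh Gaussian combinations of all vectors submitted so far. Choose $R$ so that $2^we^{-pR/2}\le\gamma/2$.

Fix a row, and let $n_t\sim\mathrm{Bin}(R,p)$ be the number of entries it returns in round $t$. These entries are generic linear equations for the unknowns $[Au]_i$. Almost surely, the solution space has dimension
$$B_t=\max(B_{t-1}+w-n_t,0),\qquad B_0=0 .$$
The row can be decoded whenever $B_t=0$. Put $Z_t=2^{B_t}\mathbf 1\{B_t>0\}$. Then
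$$\mathbb E[Z_t\mid\text{past}]\le2^{B_{t-1}+w}(1-p/2)^R\le\tfrac\gamma2(1+Z_{t-1}).$$

Let $\mathcal R_t$ record only the rounds, up to $t$, in which this row has reported. Assume inductively that $\mathbb E[Z_{t-1}\mid\mathcal R_{t-1}]\le1$. Then $\mathbb E[Z_t\mid\mathcal R_{t-1}]\le\gamma$, so
$$\pi_t:=\mathbb P[B_t=0\mid\mathcal R_{t-1}]\ge1-\gamma .$$
Let the row report if $B_t=0$ and a fresh coin of bias $(1-\gamma)/\pi_t$ succeeds. Given $\mathcal R_{t-1}$, a report has probability exactly $1-\gamma$.

After a report, $Z_t=0$. Otherwise $\mathbb E[Z_t\mid\mathcal R_t]\le\gamma/\gamma=1$. This completes the induction, and shows that the reports of one row are independent over time. Different rows use independent erasures and coins. □

### A.2 Proof of Lemma 2

For $0<\beta\le1$ and $0<\delta\le1/2$, there is an even nonnegative trigonometric polynomial $\mathcal K_{\beta,\delta}$ with integral $1$, degree $O(\beta^{-1}\log(1/\delta))$, and mass at most $\delta$ outside $[-\beta,\beta]$. One may normalize $(\sin(k\theta/2)/\sin(\theta/2))^{2l}$, with $k=\lceil10/\beta\rceil$ and $l=\lceil C\log(1/\delta)\rceil$. Take $\beta=1/(KL)$, and let $m=\Theta(KL^2)$ bound the degree.

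**The damping profile.** Let $\ell_0$ vanish on the $2\beta$-neighborhood of $\pm J$ in the circle. On each of the at most $2K$ complementary arcs $(u,v)$, set
$$\ell_0(\alpha)=\frac{(\alpha-u)^2(v-\alpha)^2}{100(v-u)^2}.$$
Then $\ell_0$ is even and $C^1$, with $\ell_0\le1/40$ and $|\ell_0'|,|\ell_0''|\le1/50$ almost everywhere.

An arc of length $s$ contributes $2s\log(1/s)+O(s)$ to $\int\log(1/\ell_0)$. The zero set has length at most $2|J|+8/L$. Hence
$$\langle\log(1/(\ell_0+\delta))\rangle\le Ch .$$

**The phase.** Consider the compact convex set of odd real trigonometric polynomials $\psi$ of degree at most $m$ with $\langle\psi''^2\rangle^{1/2}\le1/10$. Cauchy–Schwarz on the Fourier coefficients gives $|\psi'|\le1/5$. Put
$$\Phi(\theta)=\theta+\psi(\theta),\qquad \ell=\delta+\mathcal K_{\beta,\delta}*(\ell_0\circ\Phi).$$
The chain rule gives $\langle\ell''^2\rangle^{1/2}\le(1.44+0.1)/50<1/10$. Thus $\psi\mapsto-\tilde\ell$, where $\tilde\ell$ is the conjugate function, maps the set continuously into itself. Take a fixed point, which exists by Brouwer's theorem. This is a smoothed form of Theodorsen's equation in conformal mapping.

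The function $\ell+i\tilde\ell$ is a polynomial in $z=e^{i\theta}$ with real coefficients. Define $g(z)=z\exp(-\ell-i\tilde\ell)$, so that $g(e^{i\theta})=e^{i\Phi-\ell}$. Jensen's inequality and $\Phi'\ge4/5$ give $\langle\log(1/\ell)\rangle\le Ch$. If $\Phi(\theta)\in\pm J$, then $\ell_0\circ\Phi$ vanishes within distance $\beta$ of $\theta$, and so $\ell(\theta)\le2\delta$.

**The output weights.** The function $\hat c(\alpha)=-2i\,q(\cos\alpha)\sin\alpha\,e^{i\alpha}$ has degree at most $d+2$, and $\langle\hat c\,e^{ik\alpha}\rangle=c_k$ for $k\ge0$. Set $a=(\hat c\circ\Phi)\Phi'$. Its coefficients are real because $a(-\theta)=\overline{a(\theta)}$.

At each point, either $|a|\le C\delta$ or $\ell\le2\delta$. This gives the first bound in (1). Substitution gives $\langle ae^{ik\Phi}\rangle=c_k$, and therefore
$$|\langle ag^k\rangle-c_k|\le\langle|a|\,k\ell\rangle\le Ck\delta .$$

On the strip $|\mathrm{Im}\,\theta|\le1/m$ we have $|\psi'|\le e/5<1$. Hence $|\Phi'|\le2$ and $|\mathrm{Im}\,\Phi|\le2/m$ there. Shifting the contour gives $|a_t|\le4e^{(2d+4-t)/m}$. With $n=2d+4+\lceil mL\rceil$, the second bound in (1) follows. The third follows from the last display and $\sum_t[g^k]_t^2\le1$. □

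### A.3 Proof of Theorem 1

There are $2n+w+1=O(n)$ rounds, each with at most $w+1$ vectors. Lemma 1 gives the cost.

For a random vector series $F$, write $\|F\|_*^2=\mathbb E\sum_t\|[F]_t\|^2$. Let $u_j(z)$, $y_b(z)$ and $v(z)$ be the generating polynomials, in the index $t$, of the vectors in Definition 3. For the analysis, continue the reports forever, so that $\sum_by_b=Av$ almost surely. Step 3 gives
$$v\equiv\frac{x}{1+g^2}+\sum_b\phi_by_b\pmod{z^{n+1}}.$$
Put $R=(I-2gA+g^2I)^{-1}$ and $\xi=\sum_{b>w}G_by_b$. Rearranging,
$$v\equiv Rx-2g\Omega R\,\xi\pmod{z^{n+1}}.\tag{2}$$
For $\lambda\in[-1,1]$ we have $|1-2g\lambda+g^2|\ge(1-|g|)^2$. Thus $R$ is analytic on the closed disc, and on the circle
$$\|2g\Omega R\|\le8\ell\le8.\tag{3}$$

**Late data are small.** Let $B=\max_j\mu^{-j}\|u_j\|_*$. The vector $u_{t,j}$ depends only on reports before round $2t+j$. Independently of it, each entry of $Au_{t,j}$ is delayed by exactly $s$ rounds with probability at most $\gamma^s$. Hence
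$$\|y_b\|_*\le\sum_{j\le\min(b,w)}(\mu/2)^{b-j}\|u_j\|_*\le2\mu^bB .$$

Schwarz's lemma gives $|g|\le1/2$ on $|z|=1/2$, so $|[\phi]_k|\le2^{k+1}$. For $j\ge1$, the series $u_j$ receives only terms with $b=j+2k-1\le w$. Taking $\mu\le1/20$,
$$\|u_j\|_*\le\sum_{k\ge1}2^{k+2}\mu^{j+2k-1}B\le\tfrac12\mu^jB .$$
It follows that $B=\|u_0\|_*$ and $B\le2\|v\|_*$.

**The loop is stable.** The harmonic function $-\log|\Omega|$ is nonnegative and is at most $Ch$ at the origin. Harnack's inequality gives $|1/\Omega|\le e^{Ch}$ on $|z|=1/2$. Hence $|G_b|\le2^be^{Ch}$ on the unit circle. Since $\mu=e^{-w}$ and $w^2$ is a large multiple of $h$,
$$\|\xi\|_*\le4e^{Ch}\sum_{b>w}(2\mu)^b\,\|v\|_*\le\|v\|_*/16 .$$
The truncation of $Rx=\sum_kg^kU_k(A)x$ at degree $n$ has norm at most $(n+1)^2$. By (2) and (3), $\|v\|_*\le(n+1)^2+\|v\|_*/2$. Consequently $\|\xi\|_*\le(n+1)^2$.

**The output is accurate.** Apply the functional $F\mapsto\sum_{t=0}^na_t[F]_t$ to (2). By (1) and $\|U_k(A)\|\le k+1$, the term $Rx$ yields $q(A)x$ up to $Cn^3\delta$.

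For $F=2g\Omega R\xi$, write the functional as $\langle aF\rangle-\sum_{t>n}a_t[F]_t$. By (1) and (3), its root mean square is at most $C(\delta+n\delta)\|\xi\|_*\le Cn^3\delta$. □

### A.4 Proof of Theorem 2

This proof and the next use a polynomial partition of unity. Split $[0,\pi]$ into $\lceil\pi/\rho\rceil$ equal arcs $I_j$, and define
$$\chi_j(\cos\alpha)=(\mathcal K_{\rho,\delta'}*\mathbf 1_{\pm I_j})(\alpha).$$
These polynomials have degree $O(\rho^{-1}\log(1/\delta'))$, are nonnegative on $[-1,1]$, and sum to $1$. At any $\alpha$, those with $\mathrm{dist}(\alpha,I_j)>\rho$ sum to at most $\delta'$.

Take $\delta=(\epsilon/2dK)^C$ with $C$ large, and set
$$L=\log(1/\delta),\qquad \rho=(KL)^{-2},\qquad k=\lceil\log_2(1/\delta)\rceil,\qquad \delta'=\delta\rho^k .$$
The $\chi_j$ then have degree $O(K^2L^4)$. Pick $\lambda_j\in\cos I_j$, and call $j$ regular if $\mathrm{dist}(\lambda_j,E)\ge8\rho$. Let $\chi$ be the sum of the $\chi_j$ over the other indices.

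For regular $j$, let $f_j$ be the Taylor polynomial of $f$ at $\lambda_j$ of degree $k$. Cauchy's estimates give $|f-f_j|\le\delta$ within distance $2\rho$ of $\lambda_j$, and $|f_j|\le\rho^{-k}$ on $[-1,1]$. Therefore $q_0=\sum_{j\text{ regular}}\chi_jf_j$ satisfies $|q_0-(1-\chi)f|\le3\delta$. Since $0\le\chi\le1$,
$$\|f(A)x-q_0(A)x-\chi(A)q(A)x\|\le\epsilon+3\delta .$$

Apply Theorem 1 to $q_0/2$ with $J=[0,\pi]$. This costs $O(K^2L^5/p)$ products.

The polynomial $\chi q/2$ is $(J,\delta)$-localized for $J=\{\alpha:\mathrm{dist}(\cos\alpha,E)\le10\rho\}$. This set is a union of at most $K$ intervals of length $O(\sqrt\rho)$, so $|J|L=O(1)$. A second application of Theorem 1 costs $O((d+K^2L^4)\sqrt{\log2K}/p)$. By the choice of $\delta$, the total error is at most $2\epsilon$. □

### A.5 Proof of Theorem 3

Let $\delta=(\epsilon/2d)^C$ with $C$ large, and $L=\log(1/\delta)$. If $d<\epsilon^{-4}$, then $L=O(\log(1/\epsilon))$, and Theorem 1 with $J=[0,\pi]$ suffices.

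Otherwise take $K=\lceil100/\epsilon^2\rceil$, $\rho=1/(KL)$ and $\delta'=\delta$. Let $m$ be the number of arcs in the partition. The weights $\omega_j=x^\top\chi_j(A)x$ are nonnegative and sum to $1$.

One run of Theorem 1 with $J=[0,\pi]$, at cost $O(KL^4/p)$, gives estimates $\hat\omega_j\in[0,1]$ of all the weights. Except with probability $\epsilon^2/100$, all are accurate to within $1/m$. Let $\pi_j$ be the probability distribution proportional to $\hat\omega_j+1/m$. Then $\pi_j\ge1/(2m^2)$ always, and $\pi_j\ge\omega_j/3$ when the estimates are accurate.

Draw $j_1,\dots,j_K$ independently from $\pi$, and put
$$\tilde q=\frac1K\sum_{l=1}^K\frac{\chi_{j_l}\,q}{\pi_{j_l}} .$$
The form $x^\top\tilde q(A)x$ has mean $x^\top q(A)x$. Since $|x^\top\chi_j(A)q(A)x|\le\omega_j$, its variance given accurate weights is at most $K^{-1}\sum_j\omega_j^2/\pi_j\le3/K$.

The polynomial $\tilde q/(2m^2)$ is localized on $K$ intervals of length at most $3\rho$. Theorem 1 evaluates $x^\top\tilde q(A)x$ with error $\epsilon/10$ using $O((d+KL^3)\sqrt{\log K}/p)$ products. Clip the result to $[-1,1]$. The total error is at most $\epsilon$. Finally, $d\ge\epsilon^{-4}$ implies $KL^4=O(d)$. □

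## B Theoretical analysis: lower bounds

### B.1 Reduction to a causal isometry

Let $W$ be symmetric with independent entries $W_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})/N)$ for $i\le j$. The input is $A=W/(2+N^{-1/4})$ and $x=e_1$. The bound $\mathbb P[\|W\|>2+s]\le2e^{-Ns^2/4}$ [19] shows that $\|A\|\le1$ with probability tending to one.

For a depth parameter $D$, write
$$\hat U_k(W)=U_k(W/2),\qquad x_k=\hat U_k(W)x,\qquad X=[x_0,\dots,x_D].$$
Let $X_-$ and $X_+$ be $X$ without its last and first column, respectively. The generating function of the $U_k$ gives
$$\hat U_k(W')-\hat U_k(W)=\sum_{a+b=k-1}\hat U_a(W')(W'-W)\hat U_b(W).\tag{4}$$

Suppose the algorithm queries $v_1,\dots,v_M$. Let $v_{M+1}$ be its output vector, or zero if the output is a scalar. We use the following orthogonal projectors and their average:

- $P_t$ projects onto $\mathrm{span}(x,v_1,\dots,v_{t+1})$, and $P_{-1}=0$.
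- $P_{i,t}$ projects onto the span of those $v_s$, $s\le t$, for which entry $i$ was returned.
- $\bar P_t=N^{-1}\sum_iP_{i,t}$, and $\bar P_{-1}=0$.

Note that $\bar P_t\preceq P_{t-1}$, and that $P_t$ is determined by the random seed and the first $t$ answers.

**Lemma B.1.** *Let $0<\eta\le1/2$ and $N\ge((M+D)/(p\eta))^C$. With probability at least $0.99$, the following hold.*

1. *$\|X^\top X-I\|\le\eta$.*
2. *$X_+^\top P_tX_+\preceq X_-^\top\bar P_tX_-+\eta I$ for $0\le t\le M$.*
3. *In every run of $\tau\le(\log D)/p$ consecutive products, at most $2p\tau N$ entries are returned, and at least $e^{-2p\tau-1}N$ rows return nothing.*

*Proof.* Part 3 follows from Chebyshev's inequality and a union bound. For the other parts, write $Y\approx Y'$ if, for every fixed $s\ge1$, the $L^s$ norm of $\|Y-Y'\|$ is at most $C_s(M+D)^C/\sqrt N$. By Markov's inequality and a union bound, it suffices to prove parts 1 and 2 up to such errors. All polynomial indices below are at most $2D$.

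**Orthogonality.** We have $|\hat U_k(\lambda)|\le(k+1)e^{k\sqrt u}$ for $|\lambda|\le2+u$. The tail bound for $\|W\|$ therefore shows that $\|\hat U_k(W)\|$ has $L^s$ norm at most $C_s(k+1)$.

Lanczos started from any fixed unit vector $y$ reduces $W$ to a tridiagonal matrix with diagonal entries $\mathcal N(0,2/N)$ and off-diagonal entries distributed as $\chi_{N-j}/\sqrt N$ [20]. Its leading block of order $k+1$ is $\approx$ the adjacency matrix $W_0$ of a path. Since $\hat U_k(W_0)e_1=e_{k+1}$, identity (4) gives
$$y^\top\hat U_k(W)y\approx0\qquad(k\ge1).\tag{5}$$
Part 1 follows from $\hat U_j\hat U_k=\sum_{l=0}^{\min(j,k)}\hat U_{|j-k|+2l}$.

**The conditional covariance.** Fix $t$ and drop it from the projectors. Let $\mathbb E_t$ condition on the seed and the first $t$ answers. Successive Gaussian conditioning gives $W=\hat W+H$, where $\hat W=\mathbb E_tW$ and $H$ is isotropic Gaussian on
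$$\mathcal U=\{H=H^\top:P_iHe_i=0\text{ for all }i\},$$
with variance $2/N$ in each Frobenius direction. Put $\Sigma(B)=\mathbb E_t[HBH]$ for a fixed symmetric $B$. We claim that, with $\nu=\mathrm{rank}\,P$,
$$\Big\|\Sigma(B)-\frac1N\sum_iB_{ii}(I-P_i)\Big\|\le\frac{C\nu\|B\|}{\sqrt N}.\tag{6}$$

Let $Q=I-P$. Let $Y$ have independent rows with laws $\mathcal N(0,(P-P_i)/N)$, and let $W'$ be a fresh copy of $W$. Put $H^\circ=Y+Y^\top+QW'Q$.

Imposing $PHP=0$ on $H$ removes at most $\nu^2$ Gaussian coordinates, and so does imposing $PY=0$ on $Y$. After these restrictions, $H$ and $H^\circ$ have the same law, through the correspondence $Y=HP$. They can therefore be coupled with $\mathbb E\|H-H^\circ\|_F^2\le6\nu^2/N$. Jensen's inequality gives $\mathbb E_t\|H\|^2\le\mathbb E\|W\|^2\le C$. So it suffices to prove (6) for $H^\circ$.

Direct calculation gives
$$\mathbb E[Y^\top BY]=\frac1N\sum_iB_{ii}(P-P_i),\qquad \mathbb E[QW'QBQW'Q]=\frac{\mathrm{Tr}(QB)\,Q+QBQ}{N}.$$
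Also $|\mathrm{Tr}(QB)-\mathrm{Tr}\,B|\le\nu\|B\|$. The matrix $\mathbb E[YBY^\top]$ is diagonal with norm at most $\nu\|B\|/N$. The matrix $\mathbb E[YBY]$ and its transpose have Frobenius norm at most $\|B\|_F/N$. The mixed terms vanish. This proves (6).

**The conditional means.** Let $m_k=\mathbb E_tx_k$ and $m_{-1}=0$. Gaussian integration by parts, followed by (4), (5) and (6), gives
$$\mathbb E_t[Hx_k]=\sum_{a+b=k-1}\mathbb E_t[\Sigma(\hat U_a(W))x_b]\approx(I-\bar P)m_{k-1}.$$
Since $x_{k+1}=Wx_k-x_{k-1}$, we obtain $m_{k+1}\approx\hat Wm_k-\bar Pm_{k-1}$.

Put $\Delta_{j,k}=m_j^\top m_k-m_{j-1}^\top\bar Pm_{k-1}$. The symmetry of $\hat W$ gives $\Delta_{j+1,k}\approx\Delta_{j,k+1}$. For $1\le j,k\le D$, it follows that
$$\Delta_{j,k}\approx\Delta_{0,j+k}=\mathbb E_t[x^\top x_{j+k}]\approx0.\tag{7}$$

For a function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_{L^s}\le C_s\|\nabla F\|_{L^s}$ [21]. Apply this conditionally to the $\nu$ coordinates of $Px_k$, bounding the gradients by (4). It gives $Px_k\approx Pm_k$. With $\hat X_\pm=\mathbb E_tX_\pm$, equation (7) and $\bar P=P\bar PP$ now give
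$$X_+^\top PX_+\approx\hat X_+^\top P\hat X_+\preceq\hat X_+^\top\hat X_+\approx\hat X_-^\top\bar P\hat X_-\approx X_-^\top\bar PX_- .\qquad\square$$

The next two lemmas are deterministic consequences of the event in Lemma B.1.

**Lemma B.2.** *There is an isometry $S$ on a complex Hilbert space containing $\mathbb C^N$ such that, with the projectors extended by zero,*
$$S^*P_tS\preceq\bar P_t\preceq P_{t-1}\quad(0\le t\le M),\qquad \|P_MS^kx-P_Mx_k\|\le k\sqrt\eta\quad(0\le k\le D).\tag{8}$$
*In particular $P_0S=0$, and the vectors $S^kx$ are orthonormal.*

*Proof.* For $-1\le t\le M$, put
$$\Delta_t=\eta I+X_-^\top\bar P_tX_--X_+^\top P_tX_+\succeq0 .$$
For each $t\ge0$, the assignment
$$\big(\Delta_{t-1}^{1/2}c,\ (\bar P_t-\bar P_{t-1})^{1/2}X_-c\big)\longmapsto\big(\Delta_t^{1/2}c,\ (P_t-P_{t-1})X_+c\big)$$
preserves norms. Extend it by zero to a contraction $\Gamma_t$.

Given $y\in\mathbb R^N$, start from $s_{-1}=0$ and compute
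$$(s_t,o_t)=\Gamma_t\big(s_{t-1},(\bar P_t-\bar P_{t-1})^{1/2}y\big).$$
Define $S_0y=\sum_to_t$. Summing the contraction inequalities gives $\|P_tS_0y\|^2\le y^\top\bar P_ty$.

If instead $y=X_-c$ and $s_{-1}=\sqrt\eta\,c$, the outputs sum to $P_MX_+c$. By linearity and contractivity, $\|S_0X_--P_MX_+\|\le\sqrt\eta$. Since $S_0=S_0P_M$, induction gives $\|S_0^kx-P_Mx_k\|\le k\sqrt\eta$. Finally, take the dilation
$$S(y,y_1,y_2,\dots)=\big(S_0y,(I-S_0^\top S_0)^{1/2}y,y_1,y_2,\dots\big).\qquad\square$$

### B.2 A determinant inequality

The next lemma bounds the time needed to carry many directions through many applications of $S$.

**Lemma B.3.** *Let $K\le D$ exceed an absolute constant, and let $0\le s<t\le M$. Suppose every vector $z$ in a subspace of dimension $m\ge K/4$ satisfies*
$$P_sz=0,\qquad \|P_tS^Kz\|^2\ge\|z\|^2/2 .$$
*Then $t-s\ge cK\sqrt{\log K}/p$.*

*Proof.* Put $n=\lfloor K/24\rfloor$ and $\tau=\lceil(t-s)/n\rceil$. It suffices to prove $p\tau\ge c\sqrt{\log K}$, so we may assume $p\tau\le\log D$.

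Choose $s=t_0\le\dots\le t_n=t$ with gaps at most $\tau$, and set $t_j=t$ for $n<j\le2n$. Let the columns of $Z$ be an orthonormal basis of the subspace, and define
$$G^k_j=(S^kZ)^*P_{t_j}S^kZ,\qquad \bar G^k_j=(S^kZ)^*\bar P_{t_j}S^kZ .$$
By (8), $0\preceq G^{k+1}_j\preceq\bar G^k_j\preceq G^k_j\preceq I$. For $k\le K$ we also have $G_0^k=0$ and $G^k_n\succeq I/2$.

**One block.** Fix $k$ and omit it. We claim that for $1\le j\le n$ and every Hermitian $\Theta\succ G_j$,
$$\log\det(\Theta-G_{j-1})-\log\det(\Theta-\bar G_j)\le\Lambda:=4(p\tau+1)^2.\tag{9}$$
Put $V=\Theta-G_{j-1}$ and
$$B_i=V^{-1/2}\big(\Theta-(S^kZ)^*P_{i,t_j}S^kZ\big)V^{-1/2}\succeq0 .$$
If row $i$ returns $r_i$ entries during the block, then $B_i$ has at most $r_i$ eigenvalues below $1$.

Let $\bar B$ be the average of the $B_i$. Convexity gives $\mathrm{Tr}(I-\bar B)_+\le2p\tau$. The rows with $r_i=0$ give $\bar B\succeq e^{-\alpha}I$, where $\alpha=2p\tau+1$. For $y\ge e^{-\alpha}$ we have $-\log y\le(1+\alpha)(1-y)_+$. Hence $-\log\det\bar B\le2p\tau(1+\alpha)\le\Lambda$, which is (9).

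**A potential.** For a sequence $G=(G_0,\dots,G_{2n})$, define
$$\mathcal V(G)=\min_\Theta\Big\{(\log n)\mathrm{Tr}\,\Theta-\sum_{j=0}^{2n}\log\det(\Theta+jI-6nG_j)\Big\}.$$
The minimum is over Hermitian $\Theta$ that make all these matrices positive definite. It is attained, because the objective diverges at the boundary and at infinity.

The function $\mathcal V$ is monotone in the semidefinite order. Adding $I$ to every $G_j$ raises it by $6nm\log n$. Therefore some $k<K$ satisfies
$$\mathcal V(G^k)-\mathcal V(\bar G^k)\le\mathcal V(G^k)-\mathcal V(G^{k+1})\le\frac{6nm\log n}{K}\le\frac m4\log n .$$

Fix this $k$. Let $\Theta$ be the minimizer for $G=G^k$, and put $Y_j=\Theta+jI-6nG_j$. Using the same $\Theta$ in $\mathcal V(\bar G)$ gives
$$\sum_{j=0}^{2n}\big[\log\det(\Theta+jI-6n\bar G_j)-\log\det Y_j\big]\le\frac m4\log n ,$$
and every summand is nonnegative. Combine this with (9), applied to $(\Theta+jI)/6n$. Since $Y_j=Y_{j-1}+I$ for $j>n$, we obtain
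$$\sum_{j=1}^{2n}\big[\log\det(Y_{j-1}+I)-\log\det Y_j\big]\le n\Lambda+\frac m4\log n.\tag{10}$$

**The left side of (10) is large.** Stationarity of $\Theta$ gives $\sum_jY_j^{-1}=(\log n)I$. Since $Y_{j+l}\preceq Y_j+lI$, for $j\le n$ we have
$$\sum_{l=0}^n(Y_j+lI)^{-1}\preceq(\log n)I .$$
This forces $Y_j\succeq I$ for $j\le n$, and hence for all $j$. Also $Y_{2n}+I-Y_0=(2n+1)I-6nG_n\preceq0$. The left side of (10) therefore equals
$$\log\frac{\det Y_0}{\det(Y_{2n}+I)}+\sum_{j=0}^{2n}\log\det(I+Y_j^{-1})\ \ge\ \frac12\sum_j\mathrm{Tr}\,Y_j^{-1}=\frac m2\log n .$$
Thus $\Lambda\ge(m/4n)\log n\ge\log n$, as required. □

### B.3 Proof of Theorem 4

**Properties of $f$.** Let $E$ be the zero set of $1-T_K$, which lies in $[-1,1]$. Seen from any point of $E$, the discs of Definition 4 lie within angle $\pi/6$ of the real axis. The interior zeros are double and those at $\pm1$ are simple. Hence $\mathrm{Re}(1-T_K)\ge0$ on the parts of the discs near $E$.

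The denominator of $f$ is $(1-r)^2+2r(1-T_K)$, so $|f|\le1$ on those parts. On the remaining parts, $f\to0$ uniformly as $r\to1$. Thus $f$ has $K$ singularities. The expansion
$$f=\frac{1-r}{1+r}\Big(1+2\sum_{j\ge1}r^jT_{jK}\Big)$$
shows that its truncation at degree $d$ has error at most $\epsilon$.

**Separating the frequencies.** For $0\le j<K$, put
$$\zeta_j=r^{1/K}e^{2\pi ij/K},\qquad \sigma=1-r^{2/K},\qquad y_j=\sqrt\sigma\,(I-\zeta_jS)^{-1}x,\qquad \varepsilon_j(t)=\|(I-P_t)y_j\|^2 .$$
Write $f=\sum_kc_kU_k$ and $F(z)=\sum_kc_kz^k$. From $2T_k=U_k-U_{k-2}$ and partial fractions,
$$F(z)=\text{const}+\sum_j\frac{b_j}{1-\zeta_jz},\qquad b_j=\frac{(1-r)(1-\zeta_j^2)}{(1+r)K}.$$

Take $D=d$, $\eta$ sufficiently small and $N$ sufficiently large. Fix an outcome on which $\|A\|\le1$, the algorithm succeeds, and Lemma B.1 holds. The output lies in the range of $P_M$. Hence (8) and part 1 of Lemma B.1 give $\|(I-P_M)F(S)x\|\le8\epsilon$.

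By (8), $\|(I-P_M)(ax+Sy)\|\ge\|(I-P_M)y\|$ for every scalar $a$ and vector $y$. The bound $8\epsilon$ therefore persists under the backward shift $\mathcal BF=(F-F(0))/z$. Moreover,
$$\frac1K\sum_{k=1}^K\zeta_j^{-k}\mathcal B^kF=\frac{b_j}{1-\zeta_jz}.$$
It follows that $\varepsilon_j(M)\le\sigma\,(8\epsilon/(r|b_j|))^2\le C_K(1-r)^5\le\epsilon$ for every $j$.

**Residuals.** Define $h_j(t)=(I-\zeta_jS)(I-P_t)y_j$. By (8), $S$ preserves $\ker P_t$, so $h_j(t)\in\ker P_t$. Since $(I-\zeta_jS)y_j=\sqrt\sigma x$, we also have $h_j(t)=\zeta_j(I-P_t)SP_ty_j$.

For $k\ge1$, the vector $S^kh_l(t)$ lies in $\ker P_t$ and is orthogonal to $SP_ty_j$. It is therefore orthogonal to $h_j(t)$. Expanding $(I-P_t)y_j=\sum_k\zeta_j^kS^kh_j(t)$ gives
$$y_j^*(I-P_t)y_l=\frac{h_j(t)^*h_l(t)}{1-\bar\zeta_j\zeta_l},\qquad \|h_j(t)\|^2=\sigma\varepsilon_j(t).\tag{11}$$
The terms with $k\ge1$ in that expansion lie in $\ker P_{t+1}$. Hence $\varepsilon_j(t+1)\ge(1-\sigma)\varepsilon_j(t)$. Also $\varepsilon_j(0)=1-\sigma$.

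**A busy window.** Let $B$ be a large absolute constant. For $r$ close to $1$ we have $BK\sigma\le1/4$. For each $j$, cut time into consecutive intervals $(s,t]$, ending each at the first $t$ with $\varepsilon_j(t)\le(1-BK\sigma)\varepsilon_j(s)$. Each interval retains at least the fraction $1-2BK\sigma$ of $\varepsilon_j$. There are therefore at least
$$\nu=\frac{\log(1/\epsilon)}{5BK\sigma}$$
complete intervals, and at least $\nu/2$ of them have length at most $2M/\nu$.

At most $\nu$ overlapping windows of length $4M/\nu$ suffice to contain all these short intervals. Counting over all $j$, some window contains $m\ge K/2$ of them. To each of these associate the unit vector $u$ in the direction of $(P_t-P_s)y_j$. By construction and (11),
$$\|(P_t-P_s)y_j\|^2\ge BK\|h_j(s)\|^2 .$$
Let $Z$ have these $m$ unit vectors as columns.

Vectors from disjoint intervals are orthogonal. For overlapping intervals of frequencies $j\ne l$, apply (11) at the two ends of the overlap. This gives $|u^*u'|\le C/(B|j-l|)$, where $|j-l|$ is the cyclic distance. If these frequencies have $m_j$ and $m_l$ intervals, at most $m_j+m_l$ pairs overlap. Hence
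$$\|Z^*Z-I\|_F^2\le Cm/B^2 .$$

Since $\zeta_j^K=r$, we also have
$$(I-rS^K)(P_t-P_s)y_j=\sum_{k<K}\zeta_j^kS^k\big(h_j(s)-h_j(t)\big).$$
The right side has norm at most $2\sqrt K\|h_j(s)\|$. Thus $\|(I-rS^K)Z\|_F^2\le4m/B$.

For large $B$, these two Frobenius bounds yield a subspace of the range of $Z$, of dimension at least $m/2$, on which $\|z-rS^Kz\|\le\|z\|/5$. This subspace satisfies the hypotheses of Lemma B.3 at the endpoints of the window. We conclude that $4M/\nu\ge cK\sqrt{\log K}/p$. Finally, $\sigma\le4(1-r)/K$ gives $\nu K\ge cd$. □

### B.4 Proof of Theorem 5

We may assume $M\le d^3$. Take $D=d$, $\eta=d^{-4}$, and $N=d^C$ large enough for Lemma B.1.

Write the target as $\Psi(W)=\sum_{k\le d}c_kx^\top x_k$. By (4), its gradient is $X_-\mathsf HX_-^\top$, where $\mathsf H=(c_{a+b+1})_{0\le a,b<d}$.

For $T_d(W/2)$, the matrix $2\mathsf H$ is, after reversing its columns, the identity minus the square of a nilpotent shift. Its inverse has norm at most $d$. By Markov's inequality for polynomials, rescaling by $2+N^{-1/4}$ changes the coefficient vector by at most $d^2N^{-1/4}$. Hence all singular values of $\mathsf H$ are at least $1/(4d)$.

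After all $M$ products, write $W=\hat W+H$ as in Lemma B.1. Let $H'$ be a conditionally independent copy of $H$, and put
$$W'=\hat W+H\cos\theta+H'\sin\theta,\qquad \theta=\sqrt\epsilon .$$
The matrices $W$ and $W'$ have the same joint law with the transcript. With probability at least $0.3$, the answer is correct for both, and then $|\Psi(W')-\Psi(W)|\le2\epsilon$.

Applying (4) twice gives
$$\Psi(W')-\Psi(W)=\sin\theta\;\mathrm{Tr}(X_-\mathsf HX_-^\top H')+R,\qquad \mathbb E|R|\le d^C\theta^2 .$$
Put $G=X_-^\top(I-P_M)X_-$. The space $\mathcal U$ contains every symmetric matrix supported on $\ker P_M$. Given $W$ and the transcript, the trace above is therefore Gaussian with standard deviation at least $N^{-1/2}\|G^{1/2}\mathsf HG^{1/2}\|$.

A centered Gaussian exceeds one hundredth of its standard deviation in modulus with probability at least $0.99$. Together with Markov's inequality for $R$, this gives an outcome on which Lemma B.1 holds and
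$$\|G^{1/2}\mathsf HG^{1/2}\|\le d^C\sqrt{N\epsilon}<\frac1{40d},$$
provided $C_0$ is large enough.

On this outcome, at least $d/2$ eigenvalues of $G$ are at most $1/10$. Otherwise the span of the other eigenvectors would contain both $y$ and $\mathsf Hy$ for some unit vector $y$, contradicting the last display.

Put $K=\lfloor d/4\rfloor$. Intersect the span of the eigenvectors with small eigenvalues with the vectors $\beta=(\beta_0,\dots,\beta_{d-1})$ supported on indices greater than $K$. The intersection has dimension at least $K-1$. For $\beta$ in it, (8) and part 1 of Lemma B.1 give
$$\Big\|P_M\sum_k\beta_kS^kx\Big\|^2\ge\frac12\|\beta\|^2 .$$
The vectors $z=\sum_k\beta_kS^{k-K}x$ satisfy $P_0z=0$ and $\|z\|=\|\beta\|$. Lemma B.3 now gives $M\ge cd\sqrt{\log d}/p$. Since $\log(1/\epsilon)=C_0\log d$, the theorem follows. □
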